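# AN APPROXIMATE MIN–MAX THEOREM FOR PLANAR INTEGER TWO-FLOWS WITH EQUAL DEMANDS

Claude

*Autonomous unpublished manuscript*

We study integer two-commodity flows with equal demands in a planar network. No path may run through a terminal, and the network need not stay planar when the source-sink edges are added. Up to a factor $O(\log^4k)$, the largest feasible demand $k$ is determined by cuts and by one further obstruction: a covering of the vertices where paths can cross by dual balls with a small sum of squared radii. For alternating terminals on one face, this covering bound is not accurate to within any constant factor. The same method determines, up to a factor of the same order, the largest rooted grid minor of a 2-connected planar graph.

## 1. Introduction

**1.1.** A *network* is a graph drawn in the sphere, with four distinct *terminals* $s_1,t_1,s_2,t_2$. An edge of capacity $c$ is represented by $c$ parallel edges. Let $\nu$ be the largest $k$ for which there are $k$ paths from $s_1$ to $t_1$ and $k$ paths from $s_2$ to $t_2$, all edge-disjoint, none with a terminal as an inner vertex.

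Two normalizations leave $\nu$ unchanged and are assumed throughout. A non-terminal vertex of degree $d>4$ is replaced by a $d\times d$ grid, with its edges attached along one side. Each terminal is split into vertices of degree one. These form the sets $S_1,T_1,S_2,T_2$ and are again called terminals.

The ban on transit through terminals is what makes the order of magnitude of $\nu$ a problem. Suppose transit is allowed and each commodity alone has $4k$ paths. If $3k$ edges separate $s_1$ from $s_2$ or from $t_2$, then paths of different commodities that avoid these edges are disjoint. Otherwise $t_1,s_2,t_2$ can simultaneously send $k$ paths each to $s_1$. Either way the demands $(k,k)$ are met.

**1.2.** Lomonosov [8] treated the networks that remain planar when the edges $s_1t_1$ and $s_2t_2$ are added. There, with transit allowed, the maximum total value of an integer two-flow falls short of the minimum cut by at most one.

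For a network that is merely planar, cuts say almost nothing about $\nu$. In a large wall with $S_1,S_2,T_1,T_2$ on its four sides all relevant cuts are large, but $\nu=0$, because edge-disjoint paths cannot cross at a vertex of degree three (cf. [5]). Nor is it enough to count the vertices of degree four: if they all lie on one face, $\nu$ stays bounded. We show that the missing quantity is a discrete two-dimensional Hausdorff content.

**1.3.** A *disc graph* is a connected graph $G$ of maximum degree at most four, drawn in a closed disc $\Delta$, whose vertices on the boundary circle have degree one. These are its terminals, and the other vertices are *inner*. An inner vertex is a *junction* if four edge-disjoint paths join it to terminals.

The components of $\Delta-G$ are *cells*. The dual graph $X$ has the cells as vertices and one edge across each edge of $G$. Cells touching the circle are *outer*, and we draw them on the circle. The bounded faces of $X$ correspond to the inner vertices of $G$ and have at most four sides.

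A *ball* of radius $r$, where $r$ is a positive integer, is the subgraph of $X$ induced by the cells within distance $r$ of a given cell. For a subgraph $B$ of $X$, the graph $G-B$ arises by deleting the edges crossed by $B$.

A *square* is a disc graph whose terminals form four nonempty consecutive groups $S_1,S_2,T_1,T_2$, in this cyclic order.

**1.4. Definition.** In a square, a ball $B$ *captures* a vertex $x$ if the component of $G-B$ containing $x$ misses one of the four groups. A *$t$-cover* is a family of balls, with radii $r_i$, such that

(1.4.1) $\sum r_i^2\le t^2$, and

(1.4.2) every junction is captured by one of these balls, or by some ball of radius $t$ centred at an outer cell.

A network is *$t$-obstructed* if one can delete at most $t$ edges so that either

(1.4.3) for $\alpha=1$ or $2$, no $S_\alpha$–$T_\alpha$ path remains, or

(1.4.4) all remaining $S_1$–$T_1$ and $S_2$–$T_2$ paths lie in one component, and this component is a square with a $t$-cover.

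Let $\kappa$ be the least positive integer $t$ for which a given square has a $t$-cover. Let $\tau$ be the least positive integer $t$ for which a given network is $t$-obstructed.

**1.5.** Below, $C$ denotes an absolute constant, and logarithms are to base 2.

**Theorem 1.** *Every square satisfies $\nu\le4\kappa$ and $\kappa\le C(\nu+1)\log^4(\nu+2)$.*

**Theorem 2.** *Every network in the sense of 1.1, wherever its four terminals lie, satisfies $\nu\le5\tau$ and $\tau\le C(\nu+1)\log^4(\nu+2)$.*

**Corollary.** *Given a network and $k\ge1$, one can find either $k+k$ paths as in 1.1 or a $t$-obstruction with $t=O(k\log^4(2k))$. The expected time is polynomial in the number of edges, so capacities count in unary.*

Some loss in Theorem 1 is unavoidable.

**Theorem 3.** *The ratio $\kappa/(\nu+1)$ is unbounded on squares.*

The method also applies to minors. Let $G$ be a 2-connected simple graph in the sphere, of arbitrary degrees, and let $R\subseteq V(G)$. Let $\beta(G,R)$ be the largest $k$ such that $G$ has a $k\times k$ grid minor all of whose branch sets meet $R$.

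Here balls are taken in the *radial graph*, which joins each vertex of $G$ to the faces incident with it. Given three distinct vertices of $G$, a face of a ball is *main* if it contains at least two of them. The ball *cuts off* every point that is not in a main face. Let $\kappa(G,R)$ be the least positive integer $t$ such that, for every choice of the three vertices, $R$ can be cut off by a family of balls satisfying (1.4.1).

**Theorem 4.** *For every such $G$ and $R$, with $\beta=\beta(G,R)$, we have $\beta<10\kappa(G,R)$ and $\kappa(G,R)\le C(\beta+1)\log^4(\beta+2)$.*

We do not treat unequal demands, and we do not determine the true order of the gap in Theorem 1.

**1.6.** The closest earlier results are the following.

(1.6.1) Under the Euler condition, cuts decide the integer two-flow problem [16]. Without it, the problem with prescribed demands is NP-complete even for four terminals on one face of a planar graph (Naves [13]). The case of one path for each commodity is the two paths theorem [17, 19].

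(1.6.2) Unrooted grid minors of planar graphs obey a linear bound [15]. Four-edge-connected graphs of large tree-width contain large grids as immersions [2]. The parameter $\beta$ is the bidimensionality of [18], for which a structure theorem with polynomial bounds holds in all graphs [6]. Its qualitative connection with covers by balls in planar graphs is used in [1]. We know of no earlier near-linear min–max relation for $\nu$ or $\beta$.

(1.6.3) By a theorem of Preiss, every plane set of positive measure has a Lipschitz map onto a square (see Matoušek [10]). A bijective discrete version fails [4]. A two-flow in a square corresponds to a Lipschitz map of $X$ onto a lattice square, so Theorems 1 and 3 are relatives of these two facts.

Sections 2–4 construct a grid through any sufficiently scattered set of junctions. Section 5 proves Theorems 1 and 2 and the Corollary. Sections 6 and 7 prove Theorems 3 and 4.

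## 2. Preliminary considerations

**2.1.** Let $G$ be a disc graph with dual $X$. Cycles of $X$ may have one or two edges. For a connected subgraph $K$ of $X$, let $N_r(K)$ be the subgraph induced by the cells within distance $r$ of $K$. Let $[K]$ be the union of $K$ and its bounded faces. We say that $K$ *encloses* whatever lies in $[K]$.

If $K$ and $K'$ have no common cell, then $[K]$ and $[K']$ are disjoint or nested. By Menger's theorem, an inner vertex is a junction exactly when no cycle with at most three edges encloses it.

The *height* of a cell above $K$ is the least $r\ge0$ such that the cell lies in $[N_r(K)]$. An edge can leave $[N_r(K)]$ only from a cell of $N_r(K)$. This gives:

(2.1.1) Heights of adjacent cells differ by at most one. The part of $X$ in $[N_r(K)]$ is induced by the cells of height at most $r$. A ball of radius $r$ centred in $[K]$ lies in $[N_r(K)]$.

The fundamental cycles of a breadth-first tree give:

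(2.1.2) If a ball of radius $r$ encloses an inner vertex, then so does one of its cycles with at most $2r+1$ edges.

**2.2.** Let $x$ be an inner vertex and $q\ge4$. Among the cycles with at most $q$ edges that enclose $x$, choose $C_q(x)$ with $[C_q(x)]$ maximal. (Similar enclosures are used in [3].) We need only the following property.

(2.2.1) Every cycle with at most $q$ edges that encloses $x$ meets $[C_q(x)]$.

**2.3.** The *depth* of a cell is its distance from the outer cells. A *fence* is a connected subgraph of $X$ containing an outer cell. A set $M$ of inner vertices is *$\sigma$-deep* if, for every fence $F$ with at most $\sigma$ edges, some component of $G-F$ contains all of $M$ and a terminal.

(2.3.1) **Proposition.** *If $M$ is $\sigma$-deep and $4\le q\le\sigma/2$, then the cycles $C_q(x)$, $x\in M$, lie in one connected subgraph of $X$ whose cells all have depth at least $\sigma/2-2$.*

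**Proof.** Put $t=\lfloor(\sigma-1)/2\rfloor$, and let $X_t$ be induced by the cells of depth at most $t$. No $C_q(x)$ meets $X_t$. Otherwise, adding a shortest path to an outer cell would give a fence with at most $\sigma$ edges that encloses $x$.

Take a breadth-first forest rooted at the outer cells. An edge of $X_t$, together with the forest paths from its ends, forms a fence with at most $2t+1\le\sigma$ edges. Every cycle of $X_t$, and every path in $X_t$ between outer cells, is a sum of such walks modulo 2. None of these fences separates two vertices of $M$, so $X_t$ does not either.

Thus $M$ and its cycles lie in one component of $\Delta-X_t$. Each face of $X$ in this component has a cell of depth greater than $t$. Having at most four sides, it has no cell of depth less than $t-1$. The boundaries of these faces form the required subgraph. ∎

**2.4.** A set $M$ of vertices is *$L$-spread* if $|M\cap[B]|\le(r/L)^2$ for every ball $B$ of radius $r\ge L$.

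(2.4.1) **Proposition.** *Let $L\ge2$ be an integer, and let $M$ be a maximal $L$-spread subset of a set $M_1$ of inner vertices. Then $M_1$ is covered by sets $[B_i]$, for balls $B_i$ whose radii satisfy $\sum r_i^2\le18L^2|M|$.*

**Proof.** Each $x\in M_1$ lies in $[B]$ for a ball of some radius $r\ge L$ with $|M\cap[B]|\ge\frac12(r/L)^2$. For $x\notin M$ this follows from maximality, and for $x\in M$ take $r=L$.

Among these balls keep one for each maximal set $[B]$. Two kept balls without a common cell then have disjoint sets $[B]$. Scan the kept balls by decreasing radius, selecting each one that has no cell in common with those already selected. The selected radii satisfy $\sum r^2\le2L^2|M|$. After their radii are tripled, every kept ball lies in one of the selected balls. ∎

The proof uses only three facts: $[B]$ grows with $B$; disjoint balls give disjoint or nested sets; and each vertex lies in $[B]$ for some ball of radius $L$.

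## 3. Maps into a bouquet of two circles

**3.1.** Let $Y$ consist of two loops $a,b$ of length one at a common point. Its fundamental group is the free group $\mathbf F$ on $a,b$, and its universal cover is a tree. We also read words as walks in $\mathbf Z^2$, with $a$ a step to the right and $b$ a step upwards.

Consider a continuous map of a plane graph into $Y$. The *stretch* of an edge is the length of its image after all backtracking is removed. The *label* of a bounded face is the conjugacy class of the image of its counterclockwise boundary. The *outer label* is that of the counterclockwise outer boundary. We always extend the map over the faces with trivial label.

**3.2.** The first ingredient comes from the Peano curve.

(3.2.1) **Proposition.** *Let $w$ be a power of 3. There are elements $g(i,j)\in\mathbf F$, $0\le i\le j\le w^2$, such that*

(a) *$g(i,j)$ has length at most $96\sqrt{j-i}$;*

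(b) *$g(i,j)^{-1}g(i,j')$ is conjugate to $g(j,j')$ whenever $i\le j\le j'$;*

(c) *each $g(i-1,i)$ is conjugate to $aba^{-1}b^{-1}$, and $g(0,w^2)=a^wb^wa^{-w}b^{-w}$.*

**Proof.** A directed diagonal of a lattice square has a right word $U$ and a left word $V$, read along the sides of the square to its right and to its left. Replace the diagonal from $(0,0)$ to $(3,3)$ by the nine diagonals joining
$$(0,0),(1,1),(0,2),(1,3),(2,2),(1,1),(2,0),(3,1),(2,2),(3,3).$$
Their right words, taken three at a time, multiply to $(ab^3)(b^{-3}a)(ab^3)=a^3b^3$. Their left words multiply to $(b^3a)(ab^{-3})(b^3a)=b^3a^3$. So the replacement preserves both words, and so do its rotated and scaled copies.

Starting from the diagonal of $[0,w]^2$, repeat the replacement until there are $w^2$ unit diagonals, with words $U_i,V_i$. Put
$$U(i,j)=U_{i+1}\cdots U_j,\qquad V(i,j)=V_{i+1}\cdots V_j,\qquad g(i,j)=U(i,j)V(i,j)^{-1}.$$
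Then (c) is clear, and the element in (b) equals $V(i,j)\,g(j,j')\,V(i,j)^{-1}$.

The interval $(i,j]$ splits into aligned blocks, at most 16 of each size $9^h\le j-i$. Such a block has right and left words of length $2\cdot3^h$. Summing gives (a). ∎

By (b) and (c), $g(i,j)$ is a closed lattice walk of signed area $j-i$. In particular $g(i,j)\ne1$ for $i<j$.

**3.3.** The second ingredient combines splitting off [9] with the thread argument for thin trees in planar graphs [14].

(3.3.1) **Proposition.** *Let $H$ be a connected plane graph with non-negative integer edge lengths $\ell$ and with $n\ge1$ special bounded faces. Let $q\ge10$ be an integer, and suppose that every cycle enclosing a special face has length at least $q$. Then the special faces can be numbered $x_1,\dots,x_n$ so that the following holds.*

*For any $p_0=1,p_1,\dots,p_n\in\mathbf F$ of length at most $d$, there is a map $H\to Y$ that stretches each edge $e$ by at most $40d\,\ell(e)/q$. The label of $x_i$ is $p_{i-1}^{-1}p_i$, the other bounded faces have trivial labels, and the outer label is $p_n$.*

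**Proof.** Draw the dual of $H$ with $2\ell(e)$ parallel edges across each edge $e$. Count the vertex $x_0$ of the outer face as special too. All degrees are even, and every cut separating two special vertices has at least $2q$ edges.

Replace each non-special vertex, of degree $2h$ say, by $h$ pairwise crossing chords. This preserves the bound on cuts. Indeed, if fewer than $h$ chord edges are cut, the uncut chords lie on one side, and each chord end on the other side accounts for a cut edge of its own. So moving all the chords to the side that holds the majority of their ends never enlarges a cut.

Each non-special vertex $v$ now has degree four. After subdividing, let its neighbours be $v_1,\dots,v_4$ in cyclic order. We claim that $v$ can be replaced by the edges $v_1v_2,v_3v_4$, or by $v_2v_3,v_4v_1$, with the bound preserved.

Suppose not. Then, in the graph without $v$, there are two cuts of size at most $2q-2$, each separating special vertices. One separates $v_1,v_2$ from $v_3,v_4$, and the other separates $v_2,v_3$ from $v_4,v_1$. Each of the four corner sets they determine contains one $v_i$, and some two opposite corners both contain special vertices. By submodularity, the cuts of these two corners have total size at most $4q-4$. With $v$ restored the total is at most $4q-2$, a contradiction.

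Make all these replacements, and discard loops and closed curves. We obtain a $2q$-edge-connected plane graph $W$ on the special vertices, which crosses each edge $e$ of $H$ at most $2\ell(e)$ times. Its dual $W^*$ has girth at least $2q$.

While $W^*$ has a cycle, delete an edge as follows. Consider its 2-core, and call a maximal path there with inner vertices of degree two a *thread*. If the core is a cycle, delete any of its edges. Otherwise Euler's formula gives a cycle made of at most five threads. One of them has at least $2q/5$ edges, and we delete its middle edge. The process ends with a spanning tree of $W^*$, so the deleted edges are dual to a spanning tree $\mathcal T$ of $W$.

In the original $W^*$, the midpoints of the deleted edges are more than $q/10$ apart. To see this, take a shortest path between two such midpoints, over all pairs. It uses no third deleted edge, so it lay in the 2-core when the earlier of its two edges was deleted. The later edge is not on that thread, since the thread lies on no cycle afterwards. The path therefore has length at least $q/5-1/2$. Consequently the neighbourhoods of radius $q/20$ of the midpoints are disjoint trees.

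Root $\mathcal T$ at $x_0$, and number the other vertices in postorder, taking children clockwise. If the subtree of $x_i$ is $\{x_h,\dots,x_i\}$, give the edge from $x_i$ to its parent the word $p_{h-1}^{-1}p_i$. Map the neighbourhood of the corresponding midpoint onto this word, at constant speed in the signed distance from the midpoint. The positive direction is counterclockwise about $x_i$. Send the rest of $W^*$ to the base point. This map is $(20d/q)$-Lipschitz.

Compose it with the map $H\to W^*$ that records the crossings with $W$. The stretch is as claimed. A closed walk receives the product of the words of the edges of $\mathcal T$ that it crosses. Round $x_i$ this product is conjugate to $(p_{h-1}^{-1}p_i)(p_{h-1}^{-1}p_{i-1})^{-1}$, hence to $p_{i-1}^{-1}p_i$. Round the outer boundary it telescopes to $p_n$. Round any other face it is trivial. ∎

## 4. Construction of a grid

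**4.1.** From now on $w$ is a power of 3, and
$$\lambda=\lceil10^4\log^2(2w)\rceil,\qquad q_j=10^5\lambda^j,\qquad L=10^7\lambda^2,\qquad\sigma=Lw.$$

Let $Z$ be a set of $4w$ terminals of a disc graph, matched in cyclic order with the unit segments of the boundary of $[0,w]^2$. A *grid on $M$ with ends $Z$* consists of:

- distinct vertices $x_Q\in M$, one for each unit square $Q$ of $[0,w]^2$;
- a path $P_y$ for each side $y$ of these squares, joining the vertices of the two squares at $y$ or, if $y$ is on the boundary, joining the vertex of its square to its terminal;
- a map $\varphi$ from the cells to $\mathbf Z^2$ that sends the two cells beside each edge of $P_y$ to the two ends of $y$.

The last condition makes the paths edge-disjoint.

(4.1.1) **Proposition.** *Let $M$ be an $L$-spread, $\sigma$-deep set of $2w^2$ junctions. Suppose that every path of $X$ between outer cells, with $h\le\sigma$ edges, separates at most $h$ terminals of $Z$ from $M$. Then there is a grid on $M$ with ends $Z$.*

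The proof occupies the rest of this section. We surround the junctions by nested regions, map each region into $Y$, glue these maps, and round the result.

**4.2.** Let $J\ge0$ be least with $\lambda^J\ge w$. Then $J+1\le\log(2w)$ and $\sigma\ge100q_{J+1}$. A *region of level $j$* is a set $D=[N_{8q}(K)]$, where $q=q_j$ and $K$, its *kernel*, is a connected subgraph of $X$.

(4.2.1) **Proposition.** *There are a set $M_0\subseteq M$ of size $w^2$ and regions of levels $0,\dots,J+1$, each meeting $M_0$, such that:*

(a) *Regions of the same level are disjoint. Each $x\in M_0$ lies in a region of every level $j$, whose kernel encloses $N_q(C_q(x))$ for $q=q_j$.*

(b) *A region of level $j\le J$ is enclosed by a ball of radius $q_{j+1}/4$, and by the kernel of a region of level $j+1$, called its parent.*

(c) *There is just one region of level $J+1$, and its cells have depth at least $q_{J+1}$.*

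**Proof.** For $q=q_{J+1}$, take as kernel the $q$-neighbourhood of the subgraph given by (2.3.1). This gives (c).

On the other levels we use exponential shifts [12] and, as in [11], keep the points that are well inside at every level. Fix $j\le J$ and put $q=q_j$. For each $x\in M$ choose a cell $f(x)$ of $C_q(x)$ and an independent exponential variable $\delta_x$ of mean $200(J+1)q$. For $y\in M$, let $A_y(s)$ be induced by the cells $v$ with
$$\delta_y-s-\operatorname{dist}(f(y),v)>\max\Big(0,\ \max_{z\ne y}\big(\delta_z-\operatorname{dist}(f(z),v)\big)\Big).$$
A step towards $f(y)$ preserves this inequality, so $A_y(s)$ is connected or empty. Also $N_r(A_y(s))\subseteq A_y(s-2r)$, and the graphs $A_y(0)$ are disjoint.

Call $y$ *exposed* if $A_y(0)$ is nonempty and is enclosed by no other $A_z(0)$. The sets $[A_y(0)]$ with $y$ exposed are disjoint, and almost surely they contain every $f(x)$.

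Fix $x$, and let $E_y$ be the event that $y$ is exposed and $f(x)\in[A_y(0)]$. Raising $\delta_y$ enlarges $A_y(0)$ and shrinks the other graphs, so it preserves $E_y$. Given the other variables, $E_y$ therefore says that $\delta_y$ exceeds a threshold. If $\delta_y$ exceeds this threshold by more than $20q$, then $f(x)\in[A_y(20q)]$.

Say that $x$ *survives* this level if $f(x)\in[A_y(20q)]$ for an exposed $y$. Almost surely exactly one $E_y$ occurs. As the exponential distribution has no memory, $x$ fails to survive with probability at most $1/(10(J+1))$.

With probability at least $4/5$, half of $M$ survives all levels. With probability at least $9/10$, on every level each $\delta_y$ is at most
$$200(J+1)\,q_j\ln\big(20(J+1)w^2\big)\le q_{j+1}/4.$$
Fix an outcome with both properties, and let $M_0$ consist of $w^2$ survivors.

As kernels take $N_{2q}(A_y(20q))$, for the exposed $y$ used by these survivors. The region of such a kernel lies in $[A_y(0)]$. Together with (2.1.1), this gives (a) and the ball in (b).

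Finally, that ball encloses some $x\in M_0$. By (2.1.2) and (2.2.1), it meets $[C_{q_{j+1}}(x)]$. By (2.1.1) and (a), it is then enclosed by the kernel of level $j+1$ that encloses $x$. ∎

As $M$ is $L$-spread, a region of level 0 contains exactly one vertex of $M_0$. A region of level $j\ge1$ containing $m$ vertices of $M_0$ satisfies
$$\sqrt m\le q_{j-1}/10^5.\tag{4.2.2}$$
For $j\le J$ this follows from (b), and for $j=J+1$ from the choice of $J$.

**4.3.** We next give each edge of $X$ a length $\ell\in\{0,1\}$, so that every region contains a short cycle round its kernel. Start with $\ell=1$.

Consider a region $D$ of level $j$ with kernel $K$, and put $q=q_j$. Heights refer to $K$. A cycle in $D$ is *encircling* if it misses $[K]$ and encloses it. By (2.2.1), such a cycle has more than $q$ edges.

As faces have at most four sides, the boundary of $[N_{4q}(K)]$ contains an encircling cycle whose cells have heights $4q-1$ or $4q$. Set the lengths of its edges to zero, one at a time, until the least length of an encircling cycle is exactly $q$. Let $c_D$ be an encircling cycle of that length. It contains an edge of length zero. Do this for every region.

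The zero edges of other regions lie in $[K]$ or outside $D$. So we have:

(4.3.1) With heights truncated at $8q$, a path joining heights $h$ and $h'$ has length at least $|h-h'|-1$.

(4.3.2) **Proposition.** *A cycle of $X$ that encloses a vertex $x\in M_0\cap D$ and misses $[K]$ has length at least $q$.*

**Proof.** The cycle has more than $q$ edges, so we may suppose that it uses a zero edge of some region $D'$.

If $D'$ has level less than $j$, it is enclosed by the kernel of a region $D''\ne D$ of level $j$. The cycle encloses $x$, so it must leave $D''$, and (4.3.1) applies to $D''$.

Let $D'$ have level at least $j$ and kernel $K'$. If the cycle leaves $D'$ or meets $[K']$, then (4.3.1) applies to $D'$. Otherwise $x\in D'$, hence $x\in[K']$, and the cycle is encircling for $D'$. ∎

**4.4.** Working downwards, we assign to each region $D$ an interval $(i,i']$ of length $|M_0\cap D|$, and a map $\psi_D$ of $X\cap D$ into $Y$ with outer label $g(i,i')$. The top region gets $(0,w^2]$.

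*Regions of level $j\ge1$.* Choose one vertex of $M_0$ in each child as a special face. For this step only, raise to $q_{j-1}$ the length of every edge with an end enclosed by a child's kernel. By (4.3.2), Proposition (3.3.1) applies with $q=q_{j-1}$ and numbers the children.

Divide $(i,i']$ among the children in that order, at points $i=i_0<\dots<i_n=i'$, and take $p_h=g(i,i_h)$. By (3.2.1)(b), the special face of the $h$-th child gets the label $g(i_{h-1},i_h)$. By (3.2.1)(a) and (4.2.2), each edge whose length was not raised has stretch at most $\ell(e)/8$.

*Regions of level 0.* Let $x$ be the vertex of $M_0$ in $D$. Give capacity 1 to the edges in $[K]$, and capacity $\ell(e)/8$ to the other edges of $D$. Every cycle in $D$ enclosing $x$ has capacity at least 4. Indeed, if it has at most $q_0$ edges, it lies in $[K]$, and it has at least four edges because $x$ is a junction. If it has more edges, then its length is at least $q_0$; when it uses a zero edge this follows from (4.3.1) or (4.3.2).

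So $G$ has a flow of value 4 from $x$ to the outside of $D$ within these capacities. By planar duality, the flow values are the increments of a map of $X\cap D$ to a circle of length 4. Rotate the circle so that no cell has a half-integer value. Wrapping it onto $aba^{-1}b^{-1}$ gives $\psi_D$.

*The exterior.* Let $D$ be the top region, with kernel $K$, and fix $x\in M_0$. Give infinite capacity to the edges with an end in $[K]$, capacity $\ell(e)/8$ to the other edges of $D$, and capacity 1 to the rest. We claim that each terminal of $Z$ can send one unit to $x$ simultaneously.

It suffices to check the cuts dual to cycles and to paths between outer cells. A cycle enclosing $x$ has capacity at least $q_{J+1}/8\ge4w$, by (4.3.2). A path meeting $D$ has capacity at least $4w$, by (4.2.1)(c). For any other path the capacity is the number of edges. Either this exceeds $\sigma\ge4w$, or the hypothesis on $Z$ applies.

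This flow gives a map of $X$ to a circle of length $4w$, which we wrap onto $a^wb^wa^{-w}b^{-w}$. Rotate the circle so that the dual edge of each terminal of $Z$ covers its prescribed segment. Then rotate it very slightly further, so that no cell has a half-integer value. This map serves as the parent's map for the top region.

**4.5.** Let $D$ be a region of level $j$ with kernel $K$, and put $q=q_j$. Its own map $\psi$ and its parent's map $\psi'$ are both defined on $D-[K]$. The fundamental group of this set is infinite cyclic, generated by $c_D$. Both maps send $c_D$ to the conjugacy class of the same element $g\ne1$.

Lift the two maps to maps $\tilde\psi,\tilde\psi'$ from the universal cover of $D-[K]$ to the tree covering $Y$. Choose the lifts so that the generator acts as $g$ for both.

Let $v$ be a lift of an end of a zero edge of $c_D$. By (4.3.1), a path of length at most $2q$ from $v$ stays between heights $q$ and $7q$. There both maps stretch each edge by at most $\ell(e)/8$.

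In particular, $g$ moves each of $\tilde\psi(v)$ and $\tilde\psi'(v)$ by at most $q/8$. So both points lie within $q/16$ of the axis of $g$, and $g$ translates this axis by at most $q/8$. After composing $\tilde\psi$ with a power of $g$, the two points are within $q/4$ of each other. It follows that $\tilde\psi$ and $\tilde\psi'$ differ by at most $3q/4$ at every cell within $\ell$-distance $q+1$ of $c_D$.

For a cell $u$, put
$$\mu(u)=\min\big(1,\ \operatorname{dist}_\ell(u,[c_D])/q\big).$$
Extend $\mu$ continuously, with value 0 on $[c_D]$ and value 1 on the boundary of $D$. Send each point to the point at fraction $\mu$ of the way along the geodesic from its $\tilde\psi$-image to its $\tilde\psi'$-image. This rule is equivariant. It therefore defines a map into $Y$ that agrees with $\psi$ inside $c_D$ and with $\psi'$ on the boundary of $D$.

Consider an edge whose ends do not both have $\mu=0$ or both have $\mu=1$. Distance in a tree is convex along pairs of geodesics, so the new stretch of this edge is at most
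$$\frac18+\frac{3q}4\cdot\frac1q=\frac78.$$

**4.6.** Carry out 4.5 in every region. The zones of interpolation are disjoint, so we obtain a single map $X\to Y$. The faces of $M_0$ have label $aba^{-1}b^{-1}$, and all other bounded faces have trivial labels. The map therefore lifts to the lattice graph on $\mathbf Z^2$, and the outer boundary goes once round the boundary of $[0,w]^2$.

Every edge has stretch at most 1. Equality is possible only for the edges of capacity 1 in 4.4, and their ends avoid the midpoints of lattice edges. So the reduced image of each edge contains at most one such midpoint.

Let $\varphi(u)$ be a lattice point nearest to the image of the cell $u$. Adjacent cells receive equal or adjacent points, and the labels do not change.

The boundary of each face $x\in M_0$ now winds once round one unit square and round no other. The boundaries of the remaining bounded faces have all winding numbers zero. The sum over all faces gives the winding numbers of the outer boundary. So each unit square $Q$ of $[0,w]^2$ belongs to exactly one vertex $x_Q\in M_0$.

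For a side $y$, take the edges of $G$ whose duals are mapped onto $y$, directed according to the sense in which $y$ is traversed. A closed lattice walk traverses $y$, counted with signs, as often as the difference of its winding numbers on the two sides of $y$. So these edges form a flow of value one between the two required ends of $P_y$, and they contain a path $P_y$. This proves (4.1.1). ∎

## 5. Two-flows

**5.1.** In a square, edge-disjoint $S_1$–$T_1$ paths can be uncrossed without using new edges, and then numbered $P_1,\dots,P_k$ from the side of $S_2$. Let $u_1(v)$ count the paths between the cell $v$ and that side. This function changes only across the paths, from $i-1$ to $i$ across $P_i$. Hence:

(5.1.1) A ball with centre $v$ and radius $r$ cuts $P_i$ only if $u_1(v)-r<i\le u_1(v)+r$.

Define $Q_1,\dots,Q_k$ and $u_2$ likewise for the second commodity. Every $P_i$ meets every $Q_j$.

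Suppose that the $2k$ paths are edge-disjoint, that there is a $t$-cover, and that $k>4t$. A common vertex $x_{ij}$ of $P_i$ and $Q_j$ is a junction. A ball of radius at most $t$ that captures $x_{ij}$ must cut both $P_i$ and $Q_j$, since an uncut one would meet an uncut path of the other family.

At an outer cell, $u_1$ or $u_2$ equals $0$ or $k$. So the balls of radius $t$ centred at outer cells capture no $x_{ij}$ with $t<i,j\le k-t$. By (5.1.1),
$$(k-2t)^2\le\sum4r_i^2\le4t^2,$$
a contradiction. Thus $\nu\le4\kappa$.

**5.2.** (5.2.1) **Proposition.** *If a square has no $t$-cover for $t=6Lw$, then $\nu\ge w$.*

**Proof.** If at most $t$ edges separated $S_\alpha$ from $T_\alpha$, so would a dual path with at most $t$ edges between outer cells. A ball of radius $t$ centred at one of its ends would then capture every vertex. So each commodity alone has $t+1$ edge-disjoint paths. Uncross and number them as in 5.1. The two families may share edges.

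Let $M_1$ be the set of junctions captured by no ball of radius $t$ centred at an outer cell. A ball $B$ of radius $\sigma$ leaves some paths of both families uncut. These lie in one component of $G-B$, which is the only component meeting all four groups. Every fence with at most $\sigma$ edges lies in such a ball centred at an outer cell. Hence $M_1$ is $\sigma$-deep.

Let $Z$ consist of the ends of the paths numbered $2,4,\dots,2w$ in both families. Consider a dual path with $h\le\sigma$ edges between outer cells. The uncut paths lie in the same component as $M_1$. A path with both ends separated from $M_1$ is cut twice, because it meets an uncut path of the other family. So at most $2h$ ends are separated from $M_1$.

If the dual path has no outer cell as an inner vertex, these ends are consecutive. No two terminals of $Z$ are consecutive ends, so at most $h$ terminals of $Z$ are separated from $M_1$. For a general dual path, split it at its outer cells and add these bounds.

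Let $M$ be a maximal $L$-spread subset of $M_1$. If $|M|<2w^2$, then (2.4.1) gives a $t$-cover. Otherwise apply (4.1.1) to $2w^2$ vertices of $M$, matching the four groups of $Z$ with the four sides of $[0,w]^2$. The rows and columns of the grid contain the required paths. ∎

Taking for $w$ the least power of 3 greater than $\nu$ completes the proof of Theorem 1. ∎

**5.3.** Deleting $t$ edges lowers $\nu$ by at most $t$. So a $t$-obstructed network has $\nu\le5t$. For the other half of Theorem 2, let $\nu<w$. We show that the network is $6Lw$-obstructed.

We may assume that each commodity alone has more than $13w$ paths. If $12w$ edges separated a terminal set of one commodity from a terminal set of the other, then paths of different commodities avoiding these edges would be disjoint, giving $\nu\ge w$. Thus:

(5.3.1) Any two of the four terminal sets are joined by $n=12w$ edge-disjoint paths.

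Call the faces containing the points $s_1,t_1,s_2,t_2$ the *holes*.

(5.3.2) **Proposition.** *Any two holes are within distance $30n$ in the dual graph.*

**Proof.** Suppose that the holes $f$ and $f'$ are farther apart. Define the height of a face as the least $r$ such that every dual path from it to $f'$ comes within distance $r$ of $f$. Heights of adjacent faces differ by at most one. For each $r$, the faces of height at most $r$ form a connected set, and so do the remaining faces.

After shifting all heights by a constant, no hole has its height in $[0,9n]$, while some holes lie below this interval and some above it. Call the terminal sets *low* or *high* accordingly. By (5.3.1), there is an integer flow of value $n$ from the low sets to the high sets, shared equally among the low sets and equally among the high sets.

Every path of this flow uses an edge whose two sides have heights within 2 of $2n$. Delete such edges, one at a time, as long as such a flow survives. A remaining edge of this kind lies in a minimum cut of the flow problem. Hence there is a simple closed curve $c_1$ that crosses this edge, crosses at most $n$ edges in all, and is crossed exactly once by a flow path.

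The curve stays between heights $n$ and $3n$. By the connectedness noted above, it separates all low sets from all high sets. So it crosses exactly $n$ edges, one on each flow path. In the same way, obtain a curve $c_2$ between heights $6n$ and $8n$.

Uncross the flow paths. They divide the annulus between $c_1$ and $c_2$ into $n$ sectors. Send each face of the annulus to a point of the cylinder $(\mathbf R/n\mathbf Z)\times[3n,6n]$, given by its sector and its truncated height. Send each edge to the segment joining the points of its two sides. Both coordinates change by at most one along such a segment.

Draw a curve in general position in the cylinder, with both ends on the boundary, and prolong it slightly beyond the boundary. The edges whose segments cross it an odd number of times have even degree at every vertex of the annulus. They include exactly two edges crossing $c_1\cup c_2$, namely those at the ends of the curve. So they contain a path joining these two edges.

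Colour each edge crossing $c_1$ or $c_2$ by the terminal set to which its flow path leads outside the annulus. By planarity, no two colours alternate on a curve. With two colours on a curve, each forms an interval of $6w$ edges. With three, each contains an interval of $2w$ edges. We use every second edge of these intervals.

For a commodity with both sets on the same side, draw $w$ nested arcs. For a commodity with its sets on opposite sides, draw $w$ parallel lines. If only one commodity gets lines, make them vertical, and let the arcs pass on the side away from them. If both do, give all lines the same slope, turning less than once round the cylinder.

In each case the curves can be spaced two units apart, so that no segment meets two of them. The resulting paths are edge-disjoint. Extending them along the flow paths gives $\nu\ge w$, a contradiction. ∎

Join the four points $s_1,t_1,s_2,t_2$ by a tree in the sphere crossing at most $90n$ edges, and delete these edges. Cutting the sphere along the tree gives a drawing in a disc. The terminals lie on its boundary in at most six intervals, each contained in one terminal set.

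A *pair* consists of an interval of $S_\alpha$ and an interval of $T_\alpha$. There are at most nine pairs. While some pair is joined by a path but can be separated by at most $2w$ edges, delete those edges. Call the pairs that are still joined *live*. Fewer than $6Lw$ edges have been deleted in all. If some commodity has no live pair, (1.4.3) holds.

Suppose that two live pairs of different commodities do not interleave. For each of them, take the boundary arc between its two intervals on the side away from the other pair, and measure dual distance from this arc. For $1\le i\le w$, the edges between distances $i-1$ and $i$ have even degree at inner vertices. They include an odd number of terminal edges in each interval of the pair, and no other terminal edges. So they contain a path joining the pair. The two arcs are more than $2w$ apart, so these $2w$ paths are edge-disjoint, contrary to $\nu<w$.

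Hence every remaining $S_1$–$T_1$ path has its ends interleaved with those of every remaining $S_2$–$T_2$ path. All these paths therefore lie in one component, and its terminals form four consecutive groups in alternating order. This component is a square, and by (5.2.1) it has a $6Lw$-cover. Theorem 2 is proved. ∎

**5.4.** For the Corollary, take for $w$ the least power of 3 with $w\ge k$, and follow the proof. Wherever $\nu<w$ was contradicted, the paths were constructed. Every step is a greedy choice, a shortest path or maximum flow computation, or an operation on words of polynomial length. In particular, a cycle satisfying (2.2.1) is found by repeated minimum cuts. The random choice in 4.2 succeeds with probability at least $7/10$, and success can be checked. ∎

## 6. The gap is unbounded

**6.1.** We construct the dual graph $X$ directly. Its bounded faces are triangles and quadrilaterals.

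A *tube* is a triangulated annulus consisting of two stretches. Each stretch has $\Lambda$ concentric cycles of constant length, where $\Lambda$ is chosen at the end. Consecutive cycles are joined by the triangulated mapping cylinder of an order-preserving map of the longer cycle onto the shorter. Each stretch retracts onto its end, and the whole tube retracts onto its shorter end, without increasing distances.

*Blocks* are defined recursively. The smallest block is a single quadrilateral, which is its own frame. Any other block consists of a plane graph, its *frame*, with a smaller block in each bounded face, joined to the boundary of that face by a tube. The *mass* of a block is its number of quadrilaterals. For a block of mass $m$, both ends of the surrounding tube will have length at least $\max(4,\sqrt m)$.

Consider maps to $\mathbf Z^2$ that send adjacent vertices to equal or adjacent points. Triangles get signed area zero. A block has *yield at most $\eta$* if, under every such map, the signed areas of its quadrilaterals sum to at most $\eta$ times its mass. The smallest block has yield at most 1.

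Placing four copies of a block of mass $m$ in a $2\times2$ array of squares of side $\lceil\sqrt m\rceil$ quadruples the mass and preserves any bound on the yield.

**6.2.** A second operation lowers the yield. Its frame is a graph of the kind used by Laakso [7]. Fix a power $N$ of 2, and put $n=N^2$. Given a block of mass $m$ and yield at most $\eta$, put $\ell_i=\lceil\sqrt m\rceil(4N)^{n-i}$.

Start with one *link* of level 0. Replace each link of level $i<n$ by links of level $i+1$: first $N$ in series, then two parallel chains of $2N$, then $N$ more in series. A link of level $n$ is a path with $\ell_n$ edges.

A link of level $i<n$ has length $\ell_i$ and creates one face, of perimeter $\ell_i$. By repeated quadrupling, put in this face a block of mass $m(4N)^{2(n-i)}$ and yield at most $\eta$. This mass lies between $\ell_i^2/4$ and $\ell_i^2$. The total mass inside the link is at most twice as large.

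(6.2.1) **Proposition.** *Under every map as in 6.1, one of these blocks has signed area at most $16/N$ times its mass.*

**Proof.** For a link of level $i$, let $s\in[0,1]$ be the Euclidean distance between the images of its ends, divided by $\ell_i$. As $n=N^2$, there is a link of some level $i<n$ none of whose children has a value of $s^2$ exceeding its own by more than $N^{-2}$.

Put $\ell=\ell_i$. Let $v_1,\dots,v_{4N}$ be the displacements of the children along either route through this link, and let $v$ be their sum. Then
$$\sum_h\Big|v_h-\frac v{4N}\Big|^2=\sum_h|v_h|^2-\frac{|v|^2}{4N}\le\frac{\ell^2}{4N^3},
\qquad\text{so}\qquad\sum_h\Big|v_h-\frac v{4N}\Big|\le\frac\ell N.$$

Corresponding division points of the two parallel chains thus have images within $2\ell/N$ of each other. Joining them by segments splits the image of the face boundary into $2N$ closed curves, each of length at most $5\ell/N$. By the isoperimetric inequality, the total signed area is at most $4\ell^2/N$. The block in this face has mass at least $\ell^2/4$. ∎

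Each of these blocks has at least a fraction $\delta$ of the total mass, where $\delta>0$ depends only on $N$. So if $\eta\ge16/N$, the new block has yield at most $(1-\delta)\eta+16\delta/N$. Iterating gives a block of some mass $m^*\ge N$ and yield at most $17/N$.

Surround this block by a tube with outer length $4\lceil\sqrt{m^*}\rceil$, and take $\Lambda>10\sqrt{m^*}$. The result is the dual of a square with four equal groups of terminals. A family of $k+k$ paths gives the map $(u_1,u_2)$ of 5.1. After a reflection if necessary, its total signed area is $k^2$. Hence
$$\nu^2\le17m^*/N.\tag{6.2.2}$$

**6.3.** (6.3.1) **Proposition.** *A ball of radius $r\le\sqrt{m^*}$ encloses $O(r^2)$ quadrilaterals, with a constant independent of $N$.*

**Proof.** Suppose the ball lies within a tube round a block of mass $m$. By (2.1.2), it encloses a quadrilateral only if $2r+1\ge\sqrt m$.

Any other ball lies in the union of one frame and the adjoining stretches. Retracting these stretches preserves winding numbers about the quadrilaterals. So it suffices to consider a ball of radius $r$ in the frame itself. For a single quadrilateral or a $2\times2$ array the claim follows at once from (2.1.2).

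In the frame of 6.2, a cycle of length less than $\ell_{i-1}$ lies within one link of level $i$. Let $i$ be least with $\ell_i\le2r+1$; if there is no such $i$, nothing is enclosed. By (2.1.2), every enclosed face lies in a link of level $i$ that meets the ball.

If $i=0$ there is only one such link. Otherwise the ball meets $O(1)$ links of level $i-1$, because at most three of them share an end. Each of these is covered by two geodesic chains of links of level $i$. So the ball meets $O(r/\ell_i+1)$ links of level $i$, each of mass at most $2\ell_i^2$. The total mass is $O(r^2)$. ∎

The same retractions show that no cycle with at most three edges encloses a quadrilateral. So all $m^*$ quadrilaterals are junctions.

Let $t\le\sqrt{m^*}/4$. A ball of radius at most $t$ containing an outer cell stays in the outermost stretch and projects into an arc shorter than a group. It therefore captures no junction. A ball without outer cells captures only what it encloses.

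By (6.3.1), it follows that $\kappa\ge c\sqrt{m^*}$ for an absolute constant $c>0$. With (6.2.2), the ratio $\kappa/(\nu+1)$ is at least a constant multiple of $\sqrt N$. This proves Theorem 3. ∎

## 7. Rooted grid minors

**7.1.** Let $X$ now be the radial graph of the 2-connected graph $G$. It is a simple quadrangulation whose faces correspond to the edges of $G$. Its dual is the medial graph of $G$.

Put $t=\kappa(G,R)$, and suppose that there is a rooted $k\times k$ grid minor with $k=10t$. The grid has a unique drawing in the sphere, with one large face. Passing to the minor maps $X$ into the radial graph of the grid without increasing distances.

So the branch sets met by a ball of radius $r\le t$ lie either in the outer $r$ layers of the grid, or in a box of $(r+1)^2$ positions. The branch sets outside these layers, or outside this box, form a connected subgraph, which lies in one face of the ball.

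Choose the three vertices in the diagonal branch sets numbered $2t$, $4t$ and $6t$. That face is then always main. Cutting off the roots outside the outer $t$ layers requires $\sum(r_i+1)^2\ge64t^2$, contrary to (1.4.1). Thus $\beta<10\kappa(G,R)$.

**7.2.** Conversely, put $t=16Lw$. Fix three vertices for which $R$ cannot be cut off by balls satisfying (1.4.1). We show that $\beta\ge w/2$. Note that every ball of radius at most $t$ has a main face.

Any two main faces share one of the three vertices. Hence the sets cut off by two disjoint balls are disjoint or nested, and the proof of (2.4.1) applies to these sets. Since $18\cdot13<16^2$, it gives a set $R'\subseteq R$ of size at least $13w^2$, of which every ball of radius $r\ge L$ cuts off at most $(r/L)^2$ vertices.

Each cycle of $X$ with at most $4\sigma$ edges has a *main side*, whose interior contains two of the three vertices. Choose such a cycle $\Gamma$ whose main side $\Delta$ is minimal. The part of the medial graph in $\Delta$ is a disc graph, with one terminal for each edge of $\Gamma$. Its dual is $X\cap\Delta$.

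Let $B_0$ be a ball of radius $3\sigma$ centred on $\Gamma$. It contains $\Gamma$ and all fences with at most $\sigma$ edges. Its main face $\Omega$ lies in $\Delta$ and contains at least $4w^2$ vertices of $R'$. Choose an edge of $G$ at each of these vertices, and keep $2w^2$ distinct ones. They form a set $M$ of medial vertices in $\Omega$. They are junctions, since $X$ has girth four.

We check the hypotheses of (4.1.1).

A path across $\Delta$ with $h\le\sigma$ edges, meeting $\Gamma$ only at its ends, divides $\Delta$ into two discs. By minimality, the disc containing $\Omega$ has more than $4\sigma$ boundary edges. So the other disc has fewer than $h$ edges of $\Gamma$. Splitting a general path at its cells on $\Gamma$, we see that it separates at most $h$ terminals from $M$. Taking such a path from the boundary of a quadrilateral adjacent to $\Gamma$ also shows that $\Gamma$ has at least $4\sigma-1$ edges. Thus any $4w$ terminals may serve as $Z$.

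By minimality again, a cycle in $\Delta$ with at most $3\sigma$ edges cannot have its inside as main side. In particular it does not enclose $\Omega$, and so $M$ is $\sigma$-deep.

Next let $L\le r\le\sqrt2\,Lw$, so that $2r+1\le3\sigma$. Suppose that a ball of $X\cap\Delta$ with radius $r$ encloses an element of $M$. By (2.1.2) and the preceding paragraph, the ball of $X$ with the same centre and radius cuts off the corresponding vertex of $R'$. Larger radii impose no condition on $2w^2$ points. So $M$ is $L$-spread.

Now take the grid given by (4.1.1). For each square $Q$ in an odd row and an odd column, consider the four paths $P_y$ belonging to its sides. Each of their edges is dual to an edge of $X$, which has one end in $V(G)$. Let $V_Q$ be the set of these ends.

Consecutive medial edges give equal or adjacent vertices, so $V_Q$ is connected in $G$. It contains both ends of the edge $x_Q$, so it meets $R$. The map $\varphi$ sends $V_Q$ to corners of $Q$, so the sets $V_Q$ are disjoint. Finally, if two of these squares lie on opposite sides of a square $Q'$, the edge $x_{Q'}$ joins their sets.

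This is a rooted grid minor of side $(w+1)/2$. Taking for $w$ the least power of 3 greater than $2\beta$, we conclude that $\kappa(G,R)\le16Lw$. Theorem 4 is proved. ∎

## References

[1] V. Blažej, M. Pilipczuk and E. Protopapas, A coarse Menger's theorem for planar and bounded genus graphs, arXiv:2605.11112 (2026).

[2] M. Chudnovsky, Z. Dvořák, T. Klimošová and P. Seymour, Immersion in four-edge-connected graphs, *J. Combin. Theory Ser. B* **116** (2016), 208–218.

[3] J. Chuzhoy, D. H. K. Kim and S. Li, Improved approximation for node-disjoint paths in planar graphs, *Proc. STOC 2016*; arXiv:1603.05520.

[4] M. Dymond, V. Kaluža and E. Kopecká, Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant, *Geom. Funct. Anal.* **28** (2018), 589–644.

[5] N. Garg, V. V. Vazirani and M. Yannakakis, Primal-dual approximation algorithms for integral flow and multicut in trees, *Algorithmica* **18** (1997), 3–20.

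[6] M. Gorsky, E. Protopapas and S. Wiederrecht, Quickly excluding an annotated planar graph, arXiv:2602.06516 (2026).

[7] T. J. Laakso, Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbf R^n$, *Bull. London Math. Soc.* **34** (2002), 667–676.

[8] M. V. Lomonosov, On the planar integer two-flow problem, *Combinatorica* **3** (1983), 207–218.

[9] L. Lovász, On some connectivity properties of Eulerian graphs, *Acta Math. Acad. Sci. Hungar.* **28** (1976), 129–138.

[10] J. Matoušek, On Lipschitz mappings onto a square, in: *The Mathematics of Paul Erdős II*, Springer, 1997, 303–309.

[11] M. Mendel and A. Naor, Ramsey partitions and proximity data structures, *J. Eur. Math. Soc.* **9** (2007), 253–275.

[12] G. L. Miller, R. Peng and S. C. Xu, Parallel graph decompositions using random shifts, *Proc. SPAA 2013*.

[13] G. Naves, The hardness of routing two pairs on one face, *Math. Program.* **131** (2012), 49–69.

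[14] S. Oveis Gharan and A. Saberi, The asymmetric traveling salesman problem on graphs with bounded genus, *Proc. SODA 2011*.

[15] N. Robertson, P. Seymour and R. Thomas, Quickly excluding a planar graph, *J. Combin. Theory Ser. B* **62** (1994), 323–348.

[16] B. Rothschild and A. Whinston, Feasibility of two commodity network flows, *Oper. Res.* **14** (1966), 1121–1129.

[17] P. D. Seymour, Disjoint paths in graphs, *Discrete Math.* **29** (1980), 293–309.

[18] D. M. Thilikos and S. Wiederrecht, The graph minor structure theorem through bidimensionality, arXiv:2306.01724 (2023).

[19] C. Thomassen, 2-linked graphs, *European J. Combin.* **1** (1980), 371–378.
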